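\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\rh}{\boldsymbol{\rho}}
\newcommand{\ta}{\boldsymbol{\tau}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Df}{\mathfrak{D}}
\newcommand{\Ff}{\mathfrak{F}}
\newcommand{\Ef}{\mathfrak{E}}
\newcommand{\Tf}{\mathfrak{T}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{On the Sample Complexity of the Reconstruction Error\\ in Sparse Dictionary Learning}
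\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dictionary learning minimizes a cost that adds a reconstruction error and a penalty $\|\al/\lambda\|_p^q$. For $d\ge m$ atoms in dimension $m$, about $md$ samples are known to control the mean of this cost uniformly over all dictionaries. We show that they also control the reconstruction error when the penalty is convex or $p=2$, and that this fails for every other penalty in the family. For $p<1$, uniform convergence of the error has sample complexity of exact order $m^2d\log(2d/m)$. For $d$ proportional to $m$, the order is $m^3$ for every nonconvex penalty with $p\ne2$. The distribution function of the cost requires the same extra factor $m$ for every $p\neq2$, even if the penalty is smooth and strictly convex. Nevertheless, for $p<1$ we prove that the reconstruction error of a \emph{learned} dictionary generalizes from about $md$ samples, without any incoherence or margin assumption. No bound that is uniform over dictionaries can give this conclusion. The lower bounds hold for all real exponents; the upper bounds that use algebraic counting assume rational ones.
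\end{abstract}

\noindent\textbf{Keywords:} Dictionary learning, sample complexity, nonconvex sparse coding, VC dimension

\section{Introduction}
In the synthesis model a signal $\x\in\R^m$ is approximated by $\D\al$. The dictionary $\D$ belongs to the set $\Df$ of $m\times d$ matrices with unit norm columns, and the code $\al$ minimizes
\begin{equation}\label{eq:cost}
\Lcal_\x(\D,\al)\coloneqq\tfrac12\|\x-\D\al\|_2^2+g(\al),\qquad g(\al)\coloneqq\|\al/\lambda\|_p^q,
\end{equation}
where $p,q,\lambda>0$. A dictionary is learned by minimizing the average of the optimal cost over $n$ training signals. Seibert, Kleinsteuber, Gribonval, Jenatton and Bach \cite{source} proved that this average is uniformly close to its expectation once $n$ exceeds the number $md$ of parameters by logarithmic factors. Their result covers all exponents and all distributions in the unit ball.

The penalty is a device for choosing the code. The accuracy of the representation is the first term of \eqref{eq:cost}, the \emph{reconstruction error}, and generalization of a sum does not imply generalization of its terms. Likewise, a bound for the mean cost does not estimate the fraction of signals whose cost exceeds a given level. We study both quantities and find three things.
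\begin{enumerate}
\item The reconstruction error converges uniformly at the rate suggested by the parameter count if the penalty is convex or $p=2$. For every other penalty a factor $m$ is lost.
\item For the distribution function of the cost, this factor is lost for every $p\ne2$.
\item For $p<1$, learning avoids the loss. At any sufficiently accurate minimizer of the training cost, the reconstruction error generalizes from about $md$ samples.
\end{enumerate}
The table gives the sample sizes for a small constant accuracy when $m\le d=O(m)$, the exponents are rational, and $\lambda$ is not too small. The symbol $\tilde O$ hides logarithms. The first three columns are uniform over $\Df$.

\begin{center}
\begin{tabular}{l|cccc}
penalty & mean cost & distribution of cost & error & error after learning\\ \hline
$p=2$ & $\tilde O(m^2)$ & $\tilde O(m^2)$ & $\tilde O(m^2)$ & $\tilde O(m^2)$\\
$p,q\ge1$, $p\ne2$ & $\tilde O(m^2)$ & $\Theta(m^3)$ & $\tilde O(m^2)$ & $\tilde O(m^2)$\\
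$p<1$ & $\tilde O(m^2)$ & $\Theta(m^3)$ & $\Theta(m^3)$ & $\tilde O(m^2)$\\
$q<1\le p$, $p\neq2$ & $\tilde O(m^2)$ & $\Theta(m^3)$ & $\Theta(m^3)$ & see Example~\ref{ex:two}
\end{tabular}
\end{center}

The first column is due to \cite{source,gjbks}; we reprove it in a form that is free of $\lambda$ and $\log n$. The earlier bounds of \cite{mp,vmb} concern constrained codes, for which cost and error coincide. Mehta and Gray \cite{mg} treat functions of the $\ell_1$ code under incoherence and margin conditions.

The closest lower bound is the recent determination of the VC dimension of polytopes with a given number of vertices \cite{poly}, which answers a question of Kupavskii \cite{kup}. Our case $p=1$ is a short reduction to that theorem. The cases $p\ne1$ need different constructions and do not use it. They rely on storing many bits in one real parameter, as in lower bounds for neural networks \cite{ks,bhlm}. Le, Nguyen and Nguyen \cite{lnn} apply this technique inside an optimization problem whose objective is designed for the purpose, whereas here the objective is prescribed.

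We borrow four further ideas. A smooth activation can imitate multiplication \cite{ks}. A layered energy with weak feedback acts as a feedforward network \cite{xs}. For $p<1$ the penalty forces discrete choices and forbids small coefficients \cite{gjy,cxy}. Finally, an optimal quantizer leaves no mass on the boundaries of its cells \cite{gl}; our analysis of learned dictionaries is a quantitative analogue of this fact.

\section{Problem Statement \& Notation}
We assume $d\ge m\ge4$. The letters $C,c$ and all implied constants are positive and depend only on $p,q$, unless a limit with other data fixed is specified. We write $[k]=\{1,\dots,k\}$, $\mb e_j$ for unit coordinate vectors, $\mb d_j$ for the atoms, and $\|\D\|=\max_j\|\mb d_j\|_2$. For $p>1$ we put $p'=p/(p-1)$.

The \emph{error} of a code is $\frac12\|\rh\|_2^2$, where $\rh=\x-\D\al$. A code is \emph{optimal} if it minimizes \eqref{eq:cost}. Let $f_\x(\D)$ be the optimal cost and $e_\x(\D)$ the least error of an optimal code. Our lower bounds hold for every other way of breaking ties as well. The averages over a training set $\X=[\x_1,\dots,\x_n]$ are $F_\X(\D)$ and $E_\X(\D)$.

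On the unit ball we consider the function classes
\[
\Ff_\lambda=\{\x\mapsto f_\x(\D)\},\qquad \Ef_\lambda=\{\x\mapsto e_\x(\D)\},\qquad \Tf_\lambda=\{\x\mapsto\mb 1[f_\x(\D)\le t]\},
\]
where $\D\in\Df$ and $t\in\R$. Their unions over all $\lambda>0$ are $\Ff,\Ef,\Tf$. The quantity of interest is
\[
\eta_n(\mathfrak H)\coloneqq\sup_{\PP}\ \EE\sup_{h\in\mathfrak H}\Big|\frac1n\sum_{i=1}^nh(\x_i)-\EE_{\x\sim\PP}h(\x)\Big|,
\]
where $\PP$ ranges over distributions in the unit ball and the $\x_i$ are independent with law $\PP$.

We recall a standard estimate \cite[Theorems 2.6.7 and 2.14.1]{vw}. If a $[0,1]$-valued class has $\gamma$-nets of size $(2/\gamma)^V$ in $L_2$ of every probability measure, for all $\gamma\le1$, then
\begin{equation}\label{eq:dudley}
\eta_n\le C\sqrt{V/n}.
\end{equation}
A class of pseudo-dimension $O(V)$ has such nets, up to a constant in the exponent. By the bounded differences inequality, the uniform deviation exceeds its mean by more than $\sqrt{t/(2n)}$ with probability at most $\exp(-t)$.

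Comparison with the zero code shows that optimal codes satisfy $\|\al\|_p\le\lambda$ and $\|\rh\|_2\le1$. By compactness, when $(\x,\D)$ converges, the optimal codes approach the set of optimal codes of the limit. The same holds for minimization over a fixed closed set of codes. We call this \emph{continuity of minimizers}. A nonzero optimal code satisfies
\begin{equation}\label{eq:stat}
\langle\mb d_j,\rh\rangle=\kappa\sgn(\alpha_j)|\alpha_j|^{p-1},\qquad\kappa=q\lambda^{-q}\|\al\|_p^{q-p},
\end{equation}
on its support, and for all $j$ if $p>1$. Summing against $\alpha_j$ gives, for every optimal code,
\begin{equation}\label{eq:euler}
\langle\D\al,\rh\rangle=q\,g(\al).
\end{equation}

\section{Sample Complexity Results}
We begin with the uniform upper bounds. We then reduce the lower bounds to the construction of shattered families and construct these for $p>1$, $p=1$ and $p<1$. The last ingredient is a property of learned dictionaries.

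\subsection{Covering Numbers}
The Lipschitz constant of $\D\mapsto f_\x(\D)$ grows with $\lambda$. We avoid it by covering the graphs of the maps $\lambda\D$.

\begin{proposition}\label{prop:cover}
For $0<\gamma\le1$ the class $\Ff$ has a $\gamma$-net of size $(2d/\gamma)^{Cmd}$ in the supremum norm. If $p,q\ge1$, then so does $\Ef$.
\end{proposition}
\begin{proof}
The cost $f_\x(\D)$ is the minimum of $\mathcal J(\mb b,\mb y)=\frac12\|\x-\mb y\|_2^2+\|\mb b\|_p^q$ over the subspace $\Gamma=\{(\mb b,\lambda\D\mb b)\}\subset\R^{d+m}$. Write $\Gamma=\ker\mb Q$, where $\mb Q$ has $m$ orthonormal rows. These matrices lie in the unit ball of the spectral norm in dimension at most $2md$. Hence $(3/\epsilon)^{2md}$ of them form an $\epsilon$-net.

Let $\mb Q'$ be within $\epsilon$ of $\mb Q$. Let $\mb z=(\mb b,\mb y)$ minimize $\mathcal J$ on $\Gamma$, and let $\mb z'=(\mb b',\mb y')$ be its projection onto $\Gamma'=\ker\mb Q'$. Since $\|\mb b\|_p\le1$ and $\|\mb y\|_2\le2$,
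\[
\|\mb z-\mb z'\|_2=\|(\mb Q'-\mb Q)\mb z\|_2\le3\sqrt d\,\epsilon .
\]
The function $\|\cdot\|_p^{\min\{p,1\}}$ is subadditive, $\|\cdot\|_p\le d^{1/p}\|\cdot\|_2$, and positive powers are H\"older continuous on $[0,2]$. Thus $\epsilon=(\gamma/2d)^C$ gives $\|\mb z-\mb z'\|_2\le\gamma$ and $\mathcal J(\mb z')\le\mathcal J(\mb z)+\gamma$. By symmetry the two minima differ by at most $\gamma$.

If $p,q\ge1$, then $\mathcal J-\frac12\|\mb y\|_2^2$ is convex. The point $\mb z'$ is $2\gamma$-optimal on $\Gamma'$, so every minimizer $(\mb b'',\mb y'')$ on $\Gamma'$ has $\frac12\|\mb y'-\mb y''\|_2^2\le2\gamma$. The two errors therefore differ by at most $\|\mb y-\mb y''\|_2\le3\sqrt\gamma$. Replacing $\gamma$ by $\gamma^2/9$ completes the proof.
\end{proof}

For the discontinuous classes we count cells. A \emph{cell} of a family of polynomials is a connected component of a set on which they have prescribed signs. For $s$ polynomials of degree at most $\Delta\ge2$ we use the following facts.
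\begin{itemize}
\item[(A)] In $\ell\le s$ variables there are at most $(Cs\Delta/\ell)^\ell$ cells \cite{pr}.
\item[(B)] Let the variables be $(\mb z,\theta)\in\R^k\times\R^\ell$. There are $s^{k+1}\Delta^{O(k)}$ polynomials in $\theta$, of degree $\Delta^{O(k)}$, on each cell of which the set of sign vectors attained as $\mb z$ varies is constant (block elimination, \cite[Section 14.1]{bpr}).
\item[(C)] If $k=1$, there are $(s\Delta)^{O(1)}$ polynomials in $\theta$, of degree $\Delta^{O(1)}$, with the following property. The cylinder over each of their cells splits into graphs of continuous functions and the bands they bound, and the original polynomials have constant signs on each piece \cite[Sections 5.1 and 11.1]{bpr}.
\end{itemize}

\begin{proposition}\label{prop:pdim}
Let $p,q$ be rational. The pseudo-dimensions of $\Ef$ and $\Tf$ are $O(md^2)$. Moreover, they are
\[
O\big(m^2d\log\tfrac{2d}m\big)\ \text{ if }p\le1,\qquad O\big(m^2\min\{d,m^{p'-1}\}\big)\ \text{ if $p'$ is an even integer},
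\]
and $O(m^2\log m)$ if $p=2$. Let $e^{(3)}_\x(\D)$ be defined like $e_\x(\D)$, with \eqref{eq:cost} minimized over codes having at most three nonzero entries. These functions have pseudo-dimension $O(md\log d)$.
\end{proposition}
\begin{proof}
Suppose that the problem is described by $\theta\in\R^\ell$, and that a set of candidate codes contains an optimal code of least error. For a fixed signal, let $P_e(\theta,v)$ state that some candidate has error at most $e$ and cost at most $v$. Assume that $P_e$ is a disjunction of $S$ existential formulas, each with $k\ge1$ quantified variables and $O(1)$ polynomials of degree at most $\Delta$.

We have $f_\x\le v$ if and only if $P_1(\theta,v)$ holds. We have $e_\x\le e$ if and only if $P_e(\theta,\cdot)$ and $P_1(\theta,\cdot)$ agree. By (B), followed by (C) in the second case, each condition is constant on the cells of $\Lambda$ polynomials of degree at most $\Lambda$, where $\log\Lambda=O(\log S+k\log\Delta)$. The number of variables is $\ell'=\ell+1$ or $\ell'=\ell$, respectively. If $N\ge\ell'$ signals are shattered, then (A) gives $2^N\le(CN\Lambda^2/\ell')^{\ell'}$. Hence
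\[
N=O\big(\ell(\log S+k\log\Delta)\big).
\]

We now choose candidates, writing $\mb b=\al/\lambda$. Each rational power is expressed by one auxiliary variable and one equation of bounded degree, and all equations are merged into a sum of squares. Taking all codes and $\theta=\lambda\D$ gives $S=1$ and $k=O(d)$. For $e^{(3)}$ we have $S=\binom d3$ and $k=O(1)$.

If $p\le1$ and the active atoms are linearly dependent, concavity of $\|\cdot\|_p^p$ on orthants lets us remove one of them without changing $\D\al$ or raising the penalty. So $S=\binom dm$ and $k=O(m)$ suffice.

If $p'$ is even, \eqref{eq:stat} gives $b_j=\langle\lambda\mb d_j,\mb u\rangle^{p'-1}$ for some $\mb u\in\R^m$. With $\Psi(\mb u)=\sum_j\langle\lambda\mb d_j,\mb u\rangle^{p'}$ we have $\|\mb b\|_p^p=\Psi(\mb u)$ and $\D\al=\nabla\Psi(\mb u)/p'$. Thus $k=O(m)$, and $\theta$ may be either $\lambda\D$ or the list of at most $m^{p'}$ coefficients of $\Psi$.

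If $p=2$, put $\theta=\mb\Sigma=\lambda^2\D\D^\top$. By \eqref{eq:stat}, either $\mb b=\mb 0$ or $\mb b=\lambda\D^\top(\mb\Sigma+\tau\mb I)^{-1}\x$ with $\tau>0$. The error and $\|\mb b\|_2^2$ are rational functions of $(\mb\Sigma,\tau)$ of degree $O(m)$. So $\ell\le m^2$, $S=2$, $k=O(1)$ and $\Delta=O(m)$.
\end{proof}

\subsection{Probability Distribution}
Fix $\lambda$. A \emph{shattered family} of size $N$ consists of signals $\x_\iota$ with $\|\x_\iota\|_2^2\le\frac12$ and levels $t_\iota$, for $\iota\in[N]$, and of dictionaries $\D_J$ with unit norm atoms, for $J\subset[N]$, such that
\[
f_{\x_\iota}(\D_J)<t_\iota\iff\iota\in J .
\]
It has \emph{gap} $\gamma$ if there are numbers $e_\iota$ such that every optimal code for $(\x_\iota,\D_J)$ has error at most $e_\iota-\gamma$ when $\iota\in J$, and at least $e_\iota+\gamma$ otherwise.

\begin{lemma}\label{lem:prob}
If a shattered family of size $N\ge2$ uses at most $m-2$ rows and $d$ atoms, then $\eta_n(\Tf_\lambda)\ge c\min\{1,\sqrt{N/n}\}$. If it has gap $\gamma$, then also $\eta_n(\Ef_\lambda)\ge c\gamma\min\{1,\sqrt{N/n}\}$.
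\end{lemma}
\begin{proof}
Pad with zero rows. Let all missing atoms equal the unit vector of one spare row; no optimal code uses them. In another spare row give $\x_\iota$ the entry $\sqrt{2(t-t_\iota)}$, where $t=\max_\iota t_\iota$. Shattering forces $0<t_\iota\le\frac14$, so the signals remain in the unit ball. All levels now equal $t$, and after lowering $t$ slightly the signals are shattered by $\Tf_\lambda$.

In both assertions we therefore have, for every sign vector, two functions of the class whose difference has these signs on the $N$ signals and modulus at least $2\gamma$. Here $\gamma=\frac12$ for $\Tf_\lambda$. Let $\PP$ be uniform on the signals, and let $Z_\iota$ be the number of occurrences of $\x_\iota$ minus $n/N$. Using the signs of the $Z_\iota$, we see that the uniform deviation is at least $\frac\gamma n\sum_\iota|Z_\iota|$. Put $v=\EE Z_\iota^2\ge n/(2N)$. Then $\EE Z_\iota^4\le v+3v^2$, and H\"older's inequality gives $\EE|Z_\iota|\ge v/\sqrt{1+3v}\ge\frac12\min\{v,\sqrt v\}$.
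\end{proof}

The gap will come from the scalar function $\varphi_y(a)=\frac12(y-a)^2+\mu|a|^s$ with $0<s<1$. For $a>0$ we have $\varphi_y(a)-\varphi_y(0)=a(a/2+\mu a^{s-1}-y)$. Put
\begin{equation}\label{eq:scalar}
a_0=\big(2\mu(1-s)\big)^{1/(2-s)},\qquad y_0=\frac{2-s}{2(1-s)}\,a_0>a_0 .
\end{equation}
Then $\varphi_{y_0}$ has exactly the two minimizers $0$ and $a_0$. If $\phi(y)=\min_{a\ge a_0/2}\varphi_y(a)$, the function $\phi(y)-y^2/2$ is continuous, strictly decreasing, and zero at $y_0$.

\subsection{Role of the Penalty: $p\ge1$}
In this subsection we use $\varphi_y$ and $\phi$ with $s=q$. If $q<1$, choose $\mu$ so that $y_0=\frac12$. If $q\ge1$, take $\mu=\frac14$ and let $a_0>0$ be the unique minimizer of $\varphi_{1/2}$. Put $\lambda_0=\mu^{-1/q}$, which exceeds $1$. When $q<1$, an optimal code that is sufficiently close to zero equals zero, because the penalty dominates every linear function there.

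\begin{proposition}\label{prop:smooth}
Let $p>1$, $p\ne2$, $\lambda>\lambda_0$, $k\ge2$ and $M\ge1$. If $p'$ is an even integer, assume $M\le\binom{k+p'-2}{p'-1}$. There is a shattered family of size $k^2M$ with $O(k)$ rows and $O(k+M)$ atoms. If $q<1$, it has gap $c$.
\end{proposition}
\begin{proof}
We construct $kM$ signals whose residuals have $k$ prescribed signs each. We then fix their costs exactly, and turn the signs into changes of cost. Throughout, $k$ and $M$ are fixed. There are finitely many sets $J\subset[k]\times[M]\times[k]$, so all small parameters can be chosen independently of $J$.

\emph{Step 1: short atoms.} Replace each column $\mb a$ of norm at most one by the two atoms $(\mb a,\pm\sqrt{1-\|\mb a\|_2^2})$, and append a zero to the signal. By strict convexity of $|\cdot|^p$, optimal codes give the two atoms equal coefficients. The resulting problem is the original one with $\lambda$ replaced by $2^{1-1/p}\lambda$. After rescaling, we may therefore use any columns of norm at most one together with the penalty $\mu\|\cdot\|_p^q$.

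\emph{Step 2: a network.} Let $\sigma(t)=\sgn(t)|t|^{p'-1}$, applied entrywise to vectors. On $\{\ta\in\R^k:\tau_1=1\}$, the functions $\ta\mapsto\sigma(\langle\mb v,\ta\rangle)$ span a space of dimension at least $M$. Indeed, if $p'$ is not an even integer, then $\sigma$ is smooth except at zero, so its translates are linearly independent. If $p'$ is even, they span all forms of degree $p'-1$. We can thus choose $\mb v_l,\ta_j$, for $l,j\in[M]$, such that the matrix $\mb S=(\sigma(\langle\mb v_l,\ta_j\rangle))_{l,j}$ is invertible.

Let $T(t)=2t^2-1$. Each point of $(-1,1)$ has a preimage of either sign in $(-1,1)$. Hence there are numbers $w_{ij}$ whose iterates $T^b(w_{ij})$, $b\in[k]$, are negative for $(i,j,b)\in J$ and positive otherwise.

Consider networks $\mb z_\ell=\sigma_\ell(\M_\ell\mb z_{\ell-1})$, $1\le\ell\le L=2k+4$, where $\sigma_\ell=\sigma$ for odd $\ell$ and $\sigma_\ell$ is the identity for even $\ell$. Call the coordinates of odd layers \emph{neurons} and those of even layers \emph{nodes}. On the input $\mb z_0=(\ta_j,\mb e_i)\in\R^{2k}$ we let
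\[
\mb z_1=\big(1,\mb e_i,(\sigma(\langle\mb v_l,\ta_j\rangle))_{l\in[M]}\big),\qquad\mb z_2=\big(1,\mb e_i,(w_{rj})_{r\in[k]}\big).
\]
This is possible because $\mb S$ is invertible, and $\M_1$ does not depend on $J$. The constant $1$ can be carried through all layers. Since $p'\ne2$, both $\sigma'(1)$ and $\sigma''(1)$ are nonzero, and locally uniformly in $t$,
\[
t=\lim_{\delta\to0}\frac{\sigma(1+\delta t)-\sigma(1)}{\delta\sigma'(1)},\qquad
t^2=\lim_{\delta\to0}\frac{\sigma(1+\delta t)+\sigma(1-\delta t)-2\sigma(1)}{\delta^2\sigma''(1)} .
\]
Products are differences of squares. So $O(k)$ neurons make $\mb z_4$ approximate $(1,\sum_r(\mb e_i)_rw_{rj})=(1,w_{ij})$. With $O(1)$ more neurons for each $b$, the layer $\mb z_{2b+4}$ approximates $(1,T^b(w_{ij}))$. Call its second coordinate \emph{output $b$}, and fix the approximations so that all outputs have the prescribed strict signs.

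Add to the first layer $M$ neurons with incoming weights $(\mb v_l,\mb c_l)$ and outgoing weights zero. The matrix $\mb c=(c_{il})\in\R^{k\times M}$ is a free parameter in a fixed ball around zero; it does not affect the outputs. The network is positively homogeneous, so the inputs $\x_{ij}=\theta_{ij}(\ta_j,\mb e_i)$ with $\theta_{ij}>0$ produce the same signs. Choose the $\theta_{ij}$ so that $\|\x_{ij}\|_2\le\frac14$ and all the functions
\[
\Psi_{ij}(\mb c)\coloneqq\|\M_1\x_{ij}\|_{p'}^{p'}
\]
have the same value $\Psi_0$ at $\mb c=\mb 0$. The map $\Psi=(\Psi_{ij})$ is $C^1$. Its derivative at zero is $\mb c\mapsto(p'\theta_{ij}^{p'}(\mb c\mb S)_{ij})_{ij}$, which is invertible.

\emph{Step 3: the coder runs the network.} Define a matrix $\B$ with a row for each node and a column for each neuron. For odd $\ell$, the columns of layer $\ell$ contain $\epsilon_\ell\M_\ell^\top$ in the rows of layer $\ell-1$ and $-\epsilon_{\ell+1}\M_{\ell+1}$ in the rows of layer $\ell+1$. Here $0<\epsilon_\ell\le\epsilon_1\eqqcolon\epsilon$. Extend $\x_{ij}$ by zeros to all nodes. We use the dictionary $\operatorname{diag}(1,\B)$, signals $(y,\x)$ and codes $(a,\al)$, and define
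\begin{equation}\label{eq:V}
V(\x)=\min_{a\ge a_0/2,\ \al}\ \tfrac12(y-a)^2-\langle\x,\B\al\rangle+\tfrac12\|\B\al\|_2^2+\mu\big(a^p+\|\al\|_p^p\big)^{q/p}.
\end{equation}
This is the least cost of a code with $a\ge a_0/2$, minus $\frac12\|\x\|_2^2$. As $(y,\epsilon)\to(\frac12,0)$, its minimizers tend to $(a_0,\mb 0)$, uniformly in $\mb c$. With $\rh=\x-\B\al$ they satisfy $\al=\sigma(\B^\top\rh/\kappa)$, where $\kappa\to\kappa_0\coloneqq\mu qa_0^{q-p}$.

Take $\x=\x_{ij}$. Let $\mb u_\ell$ be the block of $\rh$ for even $\ell$ and the block of $\al$ for odd $\ell$. Put $\kappa_\ell=1$ and $\kappa_\ell=\kappa$, respectively. The two equations above become
\[
\mb u_0=\x_{ij}-\epsilon_1\M_1^\top\mb u_1,\qquad
\mb u_\ell=\sigma_\ell\Big(\frac{\epsilon_\ell\M_\ell\mb u_{\ell-1}-\epsilon_{\ell+1}\M_{\ell+1}^\top\mb u_{\ell+1}}{\kappa_\ell}\Big),
\]
with the last term absent for $\ell=L$. Set $s_0=1$ and $s_\ell=\sigma_\ell(\epsilon_\ell s_{\ell-1}/\kappa_\ell)>0$. By homogeneity,
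\[
\frac{\mb u_\ell}{s_\ell}=\sigma_\ell\Big(\M_\ell\frac{\mb u_{\ell-1}}{s_{\ell-1}}-\frac{\epsilon_{\ell+1}}{\epsilon_\ell s_{\ell-1}}\M_{\ell+1}^\top\mb u_{\ell+1}\Big).
\]
Near the limit, $\|\mb u_\ell\|_2\le1$ and $\kappa\le2\kappa_0$. Thus $s_{\ell-1}$ has a positive lower bound in terms of $\epsilon_1,\dots,\epsilon_{\ell-1}$. Choose $\epsilon_2,\epsilon_3,\dots$ successively, as functions of $\epsilon$, so that $\epsilon_{\ell+1}\le\epsilon\,\epsilon_\ell s_{\ell-1}$. By induction on $\ell$, the vector $\mb u_\ell/s_\ell$ converges to layer $\ell$ of the network with input $\x_{ij}$. Consequently, near the limit, every minimizer in \eqref{eq:V} gives $-\B\al$ the prescribed strict sign in the row of each output.

\emph{Step 4: fixing the costs.} We claim that, uniformly in $\mb c$,
\begin{equation}\label{eq:exp}
V(\x_{ij})=\phi(y)-\epsilon^{p'}\big(\chi\Psi_{ij}(\mb c)+o(1)\big),\qquad\chi=\kappa_0^{1-p'}/p'.
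\end{equation}
Near $(a_0,\mb 0)$ the penalty equals $\mu a^q+(\kappa_0+o(1))\|\al\|_p^p/p$. Also $\|\B^\top\x_{ij}\|_{p'}^{p'}=\epsilon^{p'}\Psi_{ij}(\mb c)$. The lower bound follows by dropping $\|\B\al\|_2^2$ and applying Young's inequality. For the upper bound, let $a$ attain $\phi(y)$ and take $\al=\sigma(\B^\top\x_{ij}/\kappa_0)$, for which $\|\B\al\|_2^2=O(\epsilon^{2p'})$.

Put $t=\phi(y)-\epsilon^{p'}\chi\Psi_0$. If $q\ge1$, take $y=\frac12$. If $q<1$, choose $y=y(\epsilon)\to\frac12$ so that $t=y^2/2$. By \eqref{eq:exp}, the continuous maps $G_\epsilon(\mb c)=\big((t-V(\x_{ij}))/(\chi\epsilon^{p'})\big)_{ij}$ converge uniformly to $\Psi-\Psi_0$. For small $\epsilon$, the map $\mb c\mapsto\mb c-\Psi'(\mb 0)^{-1}G_\epsilon(\mb c)$ therefore sends a small closed ball into itself. Brouwer's theorem gives $\mb c=\mb c(J)$ with $V(\x_{ij})=t$ for all $i,j$. Fix such $\epsilon$ and $\mb c(J)$.

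\emph{Step 5: reading the signs.} Let $\mb o_b$ be the unit vector of the row of output $b$, and put $\x_{ijb}=\x_{ij}+\tau\mb o_b$ with $\tau>0$. If $\al$ and $\al'$ come from minimizers in \eqref{eq:V} at $\x_{ij}$ and $\x_{ijb}$, then
\[
-\tau\langle\mb o_b,\B\al'\rangle\le V(\x_{ijb})-t\le-\tau\langle\mb o_b,\B\al\rangle .
\]
Take $\tau$ small. Step 3 and continuity of minimizers give $V(\x_{ijb})<t$ for $(i,j,b)\in J$, and $V(\x_{ijb})>t$ otherwise.

If $q\ge1$, all optimal codes are close to $(a_0,\mb 0)$. So the signals $(y,\x_{ijb})$ are shattered at the levels $t+\frac12\|\x_{ijb}\|_2^2$. If $q<1$, an optimal code is either close to $(a_0,\mb 0)$ or zero, and the cost of zero is exactly this level. The first alternative then occurs for $(i,j,b)\in J$ and the second otherwise. Their errors differ by $\frac18-\frac12(\frac12-a_0)^2+o(1)$, which gives the gap.
\end{proof}

For $p=1$ we use the following consequence of the main theorem of \cite{poly}: if $k\ge4$ and $M\ge2k$, then polytopes in $\R^k$ with at most $M$ vertices shatter a set of at least $ck^2M\log(M/k)$ points.

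\begin{proposition}\label{prop:one}
Let $p=1$, $\lambda>\lambda_0$, $k\ge4$ and $M\ge2k$. There is a shattered family of size at least $ck^2M\log(M/k)$ with $k+3$ rows and $M+2$ atoms. If $q<1$, it has gap $c$.
\end{proposition}
\begin{proof}
Pass to the cones over the polytopes. We obtain unit vectors $\mb u_\iota\in\R^{k+1}$ and, for each $J$, unit vectors $\mb a_1,\dots,\mb a_M$ whose cone contains $\mb u_\iota$ exactly when $\iota\in J$. Let $\zeta>0$ be the least distance of an excluded vector from the corresponding cone.

Put $\delta=\lambda_0/\lambda$ and $\delta'=\sqrt{1-\delta^2}$. Take the atoms $(\delta,\delta'\mb a_j,0)$ and $(\delta,\mb 0,\pm\delta')$, and the signals $(y,\epsilon\mb u_\iota,0)$. For a code $\al$ let $a=\delta\sum_j\alpha_j$, and let $\nu$ be the sum of the moduli of its negative entries. Its penalty is $\mu(a+2\delta\nu)^q\ge\mu|a|^q$. As $(y,\epsilon)\to(\frac12,0)$, optimal codes have $a\to a_0$ or, if $q<1$, may be zero.

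If $\iota\in J$ and $\epsilon$ is small, every $a\ge a_0/2$ is attained by a nonnegative code that matches all rows except the first. The least cost with $a\ge a_0/2$ is then $\phi(y)$. Suppose $\iota\notin J$. If $\nu\le\epsilon\zeta/2$, the residual in the middle block is at least $\epsilon\zeta/2$. Otherwise the penalty exceeds $\mu a^q$ by at least a fixed multiple of $\epsilon$, for $a$ near $a_0$. So the least cost with $a\ge a_0/2$ is at least $\phi(y)+\epsilon^2\zeta^2/8$.

Use the level $t=\phi(y)+\epsilon^2\zeta^2/16$. If $q\ge1$, take $y=\frac12$. If $q<1$, choose $y\to\frac12$ so that $t$ equals the cost $(y^2+\epsilon^2)/2$ of the zero code. The conclusion follows as at the end of the previous proof.
\end{proof}

\subsection{Role of the Penalty: $p<1$}
Small coefficients now vanish, so the network above is not available. We start instead from a problem whose optimal codes have clearly different errors, and let a combinatorial problem break the tie. For $G\ge2$ and $0<\delta<1$ put $R=1/(4\sqrt G)$ and
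\[
\mb P=\begin{pmatrix}\delta&\delta\\ \sqrt{1-\delta^2}&-\sqrt{1-\delta^2}\end{pmatrix},\qquad\B=\operatorname{diag}(\mb P,\mb P,\mb I_G).
\]
Let $\Phi_y(\al)$ be the cost \eqref{eq:cost} for the dictionary $\B$ and the signal $(y,0,\frac12,0,R,\dots,R)$.

\begin{lemma}\label{lem:tie}
Let $p<1$ and $\lambda\ge CG^{1/p}$. There are $\delta$ and $y^\star\in(0,\frac14)$ such that the minimizers of $\Phi_{y^\star}$ consist of
\begin{itemize}
\item one code $\al^\star$ with positive entries, the last $G$ of which equal some $s^\star\in[2R/3,R)$;
\item a nonempty set of nonzero codes with $\alpha_1=\alpha_2=0$, whose errors exceed that of $\al^\star$ by at least $c$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\omega$ be a small constant, fixed at the end, and define $\delta$ by $(2\delta\lambda)^{-q}=\omega^{2-p}$. The hypothesis on $\lambda$ lets us assume $G\delta^p\le\omega$. All estimates below refer to $\omega\to0$ and are uniform in $G,\delta$ under this condition. Substitute $y=\omega\tilde y$ and
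\[
2\delta\alpha_{1,2}=\omega(a\pm u),\qquad2\delta\alpha_{3,4}=\tfrac12-\omega b\pm\omega v,\qquad\alpha_{4+l}=R-\omega t_l .
\]
With $H(S)=S^{q/p}$ we obtain $\Phi_y/\omega^2=Q+\omega^{-p}H(S)$, where
\begin{align*}
Q&=\tfrac12(\tilde y-a)^2+\tfrac12b^2+\tfrac{1-\delta^2}{2\delta^2}(u^2+v^2)+\tfrac12\|\mb t\|_2^2,\\
S&=\omega^p\sum_\pm|a\pm u|^p+\sum_\pm|\tfrac12-\omega b\pm\omega v|^p+(2\delta)^p\sum_l|R-\omega t_l|^p .
\end{align*}
Put $S_0=2^{1-p}$, and use $\varphi,a_0,y_0$ from \eqref{eq:scalar} with $s=p$ and $\mu=2H'(S_0)$. Let $0\le\tilde y\le2y_0$. Call a code \emph{on} if $a\ge a_0/2$ and \emph{off} if $a=u=0$.

Consider a minimizer over all codes, over on codes, or over off codes. Compare it with the feasible point where $a\in\{0,a_0\}$ and the other variables vanish, at which $S=S_0+O(\omega^p)$. This gives $Q=O(\omega^{-p})$, so $\omega b$ and $\omega v$ are $o(1)$ and $S\ge S_0-C\omega\sqrt Q$. The same comparison now gives $Q\le C+C\omega^{1-p}\sqrt Q$. Hence $Q=O(1)$ and $u,v=O(\delta)$. Wherever $Q=O(1)$ we have
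\[
\omega^{-p}\big(H(S)-H(S_0)\big)=\mu|a|^p+o(1).
\]
The on minimum minus the off minimum, divided by $\omega^2$, thus converges uniformly to $\phi(\tilde y)-\tilde y^2/2$. It vanishes at some $\tilde y=y_0+o(1)$, which defines $y^\star$. There, each of the minimizers has $a=o(1)$ or $a=a_0+o(1)$, and all terms of $Q$ but the first are $o(1)$.

A global minimizer with $a=o(1)$ is off. Indeed, setting $a=u=0$ raises $Q$ by at most $\tilde y|a|$ and lowers $\omega^{-p}H(S)$ by at least $c(|a|+|u|)^p$. So the global minimizers are exactly the on and off minimizers. All have $\alpha_3>0$. The errors of the two kinds differ by $\frac12\omega^2\big(y_0^2-(y_0-a_0)^2+o(1)\big)$.

It remains to prove that the on minimizer is unique. Replacing $t_l$ by zero shows $t_l^2\le C\omega^{-p}\delta^p$, hence $|\omega t_l|\le R/3$. Consider a box given by these inequalities and by $|a-a_0|,|u|,|b|,|v|\le o(1)$ that contains all on minimizers. On this box $\|\nabla S\|_2=O(\omega^p)$. The $(a,u)$ block of $\nabla^2S$ is $\omega^p\big(2p(p-1)a_0^{p-2}\mb I+o(1)\big)$, and the rest has norm $O(\omega^2)$. Since $\mu p(1-p)a_0^{p-2}=p/2$, the Hessian of $\omega^{-p}H(S)$ is at least $-(p/2+o(1))\mb I$. The Hessian of $Q$ is at least $\mb I$. So the cost is strictly convex on the box, and the on minimizer is unique. Its last $G$ entries agree by symmetry, and they are smaller than $R$ by \eqref{eq:stat}.
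\end{proof}

\begin{proposition}\label{prop:concave}
Let $p<1$, $k\ge3$, $M,h\ge1$ and $\lambda\ge Ck^{1/p}$. There is a shattered family of size $k^2Mh$ and gap $c$ with $5k+5$ rows and at most $M+3+2k+4^hk$ atoms.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:tie} with $G=k+2$, and put
\[
\vartheta=(1-p)(R-s^\star)/s^\star\in(0,\tfrac12],\qquad\Theta=1/(1-\vartheta)\in(1,2].
\]
The signals are indexed by $\iota=(i,j,l,b)\in[k]\times[M]\times[k]\times[h]$. Encode $J$ by integers $w_{ij}$ having $k$ digits in base $2^h$: bit $b$ of digit $l$ is one exactly when $\iota\in J$. Since $\Theta\notin\{0,k\}$, there is a matrix $\mb W\in\R^{k\times M}$ with
\begin{equation}\label{eq:W}
\sum_{r=1}^kW_{rj}-\Theta W_{ij}=(k-\Theta)w_{ij}\qquad\text{for all }i,j.
\end{equation}

\emph{Step 1: atoms and signals.} We use the first four rows of $\B$, then $k$ \emph{digit} rows, $2k$ \emph{gate} rows $(r,\pm)$, \emph{query} rows numbered $0,\dots,k$, and $k$ \emph{price} rows. Columns 2, 3 and 4 of $\B$ are atoms, and so are the unit vectors of the gate rows. Every other atom is the normalization of a vector $\mb h+\epsilon\mb t+\epsilon^2\boldsymbol\pi$, where $\boldsymbol\pi$ is supported on the price rows and is chosen below.
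\begin{itemize}
\item For $j'\in[M]$ there is a \emph{memory atom}. Here $\mb h$ is the first column of $\B$. The vector $\alpha_1^\star\mb t$ has entry $\mp W_{rj'}$ in gate row $(r,\pm)$ and entry $j'$ in query row $0$.
\item There is a \emph{digit atom} $(l',z,b')$ for $l'\in[k]$, $0\le z<2^h$ and $0\le b'\le h$, provided that $b'=0$ or bit $b'$ of $z$ is one. Here $\mb h$ is the unit vector of digit row $l'$. The vector $s^\star\mb t$ has entry $\pm2^{h(l'-1)}z$ in every gate row $(r,\pm)$ and entry $b'$ in query row $l'$.
\end{itemize}
The signal $\x_\iota$ begins with $(y,0,\frac12,0)$. It has entry $R$ in all digit rows, in the gate rows $(i,\pm)$ and in price row $i$. It has $\epsilon j$ in query row $0$ and $\epsilon b$ in query row $l$. Unspecified entries are zero. We let $(y,\epsilon)\to(y^\star,0)$ with all other data fixed; near the limit $\|\x_\iota\|_2^2\le\frac12$.

\emph{Step 2: optimal supports.} At the limit we have the problem of Lemma~\ref{lem:tie}, with repeated atoms, unused gate atoms, and an additive constant $R^2/2$. By strict subadditivity of $|\cdot|^p$, an optimal code uses at most one copy of each atom. By \eqref{eq:stat}, the nonzero entries of optimal codes stay bounded away from zero near the limit. Continuity of minimizers therefore leaves two kinds of optimal code.

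An \emph{off} code vanishes on all memory atoms and on column 2 of $\B$. The least cost $V_{\rm off}$ of such codes will not depend on $J$, since only memory atoms will, and $V_{\rm off}-y^2/2$ does not depend on $y$.

An \emph{on} code is close to $\al^\star$. It is supported on columns 2, 3, 4, the gate atoms $(i,\pm)$, and a \emph{selection}, consisting of one memory atom $j'$ and one digit atom $(l',z_{l'},b_{l'})$ for each $l'$. For a selection put
\[
w=\sum_{l'}2^{h(l'-1)}z_{l'},\qquad v_r=w-W_{rj'},\qquad Z=(j'-j)^2+(b_l-b)^2+\sum_{l'\ne l}b_{l'}^2 .
\]

\emph{Step 3: the cost of a selection.} Fix a closed ball $\mathfrak U$ around $\al^\star$ inside the open positive orthant. For $\al\in\mathfrak U$ write the two gate coefficients as $s\pm u$, and let $\bar\al$ be the code with $u$ replaced by zero. As $\al\to\al^\star$, Taylor's formula and \eqref{eq:stat} give $g(\al)=g(\bar\al)-(\vartheta+o(1))u^2$. Expanding the error row by row, the cost of $\al$ on a selection is
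\begin{equation}\label{eq:sel}
\Phi_y(\bar\al)+\tfrac12R^2+\big(u+\epsilon(v_i+o(1))\big)^2-(\vartheta+o(1))u^2+\epsilon^2\Big(\sum_{r\ne i}v_r^2+\tfrac12Z+\Pi+o(1)\Big).
\end{equation}
Here $\Pi$ accounts for normalization and for the price rows. It is the sum over the selected atoms of
\[
\alpha^\circ\big(\tfrac12\|\mb t\|_2^2\langle\mb h,\rh^\star\rangle-R\pi_i\big),
\]
where $\alpha^\circ\in\{\alpha_1^\star,s^\star\}$ is the limiting coefficient and $\rh^\star$ the limiting residual. By choosing $\boldsymbol\pi$ we can prescribe this number freely for each atom and each $i$. We make it zero for digit atoms, which are then independent of $J$.

Let $\psi(y)$ be the minimum of $\Phi_y(\bar\al)+R^2/2$ over $\mathfrak U$. We have $\min_u\big((u+\epsilon v)^2-\vartheta u^2\big)=(1-\Theta)\epsilon^2v^2$. Hence the least cost over $\mathfrak U$ on the selection is
\[
\psi(y)+\epsilon^2(\mathcal E+o(1)),\qquad\mathcal E=\sum_{r=1}^kv_r^2-\Theta v_i^2+\tfrac12Z+\Pi .
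\]
For the lower bound, apply \eqref{eq:sel} to a minimizer, which tends to $\al^\star$. For the upper bound, apply it with $\bar\al$ attaining $\psi(y)$ and $u=-\epsilon\Theta v_i$.

By \eqref{eq:W}, the quantity $\sum_rv_r^2-\Theta v_i^2$ equals $(k-\Theta)(w-w_{ij'})^2$ plus a term that depends only on $i$, $j'$ and $J$. We cancel this term with the price of memory atom $j'$ and obtain
\[
\mathcal E=(k-\Theta)(w-w_{ij'})^2+\tfrac12Z .
\]
A selection has $\mathcal E=0$ exactly when $j'=j$, its digits are those of $w_{ij}$, $b_l=b$, and the other $b_{l'}$ vanish. The required atoms exist if and only if $\iota\in J$. Every other selection has $\mathcal E\ge\frac12$.

\emph{Step 4: breaking the tie.} The function $\psi(y)-y^2/2$ is continuous and strictly decreasing, since $\alpha_1+\alpha_2>0$ on $\mathfrak U$. At the limit, $\psi=V_{\rm off}$. So we can choose $y=y_\iota(\epsilon)\to y^\star$, independently of $J$, such that $V_{\rm off}=\psi(y)+\epsilon^2/4$. Take $t_\iota=V_{\rm off}$ and $\epsilon$ small. If $\iota\in J$, all optimal codes are on and cost less than $t_\iota$. Otherwise all are off and cost $t_\iota$. The gap follows from Lemma~\ref{lem:tie} and continuity of minimizers.
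\end{proof}

\subsection{Role of Optimality}
The dictionaries just constructed place signals near ties between codes with many nonzero entries. We now show that a learned dictionary cannot do this. Call $\hat\D\in\Df$ an \emph{$\epsilon$-local minimizer} if
\[
F_\X(\hat\D)\le F_\X(\D)+\epsilon\qquad\text{for all $\D\in\Df$ with }\|\D-\hat\D\|\le3\sqrt\epsilon .
\]
This includes every dictionary whose training cost is within $\epsilon$ of the global minimum.

\begin{proposition}\label{prop:opt}
Let $p<1$, $\lambda\ge1$, $K=2nd\lambda$ and $\epsilon=K^{-C_0}$, where $C_0=C_0(p,q)$ is sufficiently large. Let $\D,\D'\in\Df$ be within $2\epsilon$ of an $\epsilon$-local minimizer $\hat\D$. Let $\al$ and $\al'$ be optimal codes of the same training signal $\x$ for $\D$ and $\D'$. If their errors differ by at least $1/n$, then $\al$ has at most three nonzero entries.
\end{proposition}
\begin{proof}
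The constants $C$ below do not depend on $C_0$. Call a quantity \emph{negligible} if its norm is at most $K^C\epsilon^{1/4}$, and write $\approx$ for equality up to such a quantity. For large $C_0$, negligible quantities are smaller than each of the bounds $K^{-C}$ that occur.

Optimal codes have $\|\al\|_1\le\|\al\|_p\le\lambda$. Their costs, and hence $f_\x$ and $F_\X$, are $2\lambda^2$-Lipschitz in the dictionary. Put $\rh=\x-\D\al$ and $\rh'=\x-\D\al'$, using $\D$ in both. Since $f_\x(\D)\approx f_\x(\D')$, the hypothesis gives
\begin{equation}\label{eq:apart}
|g(\al)-g(\al')|\ge1/(2n),\qquad\|\rh-\rh'\|_2\ge c/n .
\end{equation}

\emph{Step 1: the two codes exert the same force on each atom.} Fix optimal codes at $\D$ for the other training signals, and use either $\al$ or $\al'$ for $\x$. The resulting average cost is a smooth function of the dictionary. It majorizes $F_\X$ and exceeds $F_\X(\hat\D)$ at $\D$ by at most $K^C\epsilon$. So it decreases by at most $K^C\epsilon$ when one atom moves through the angle $\sqrt\epsilon$ along a great circle. Its second derivative along that circle is $O(\lambda^2)$. Hence its gradient in $\mb d_j$ has tangential part at most $K^C\sqrt\epsilon$. Subtracting the gradients for the two choices gives
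\begin{equation}\label{eq:force}
\|\mb w_j-\theta_j\mb d_j\|_2\le K^C\sqrt\epsilon,\qquad\text{where }\mb w_j=\alpha_j\rh-\alpha'_j\rh',\quad\theta_j=\langle\mb w_j,\mb d_j\rangle .
\end{equation}

\emph{Step 2: the code $\al$ is nondegenerate.} Suppose that $\al$ has at least four nonzero entries. Let $\mb h$ be a unit vector on its support that is orthogonal to the gradient of $\|\cdot\|_p^p$ on this support. The second order condition for optimality gives
\begin{equation}\label{eq:second}
\|\D\mb h\|_2^2\ge(1-p)\kappa\sum_{j:\alpha_j\neq0}|\alpha_j|^{p-2}h_j^2\ge c\lambda^{-q}\|\al\|_p^{q-2}.
\end{equation}
We claim that $\|\al\|_p\ge K^{-C}$. If $q<2$, apply \eqref{eq:second} to a vector $\mb h$ with two nonzero entries, for which $\|\D\mb h\|_2^2\le2$. If $q\ge2$, then \eqref{eq:euler} gives
\[
\|\al\|_p\ge\tfrac12\|\x\|_2^2-f_\x(\D)=\tfrac12\|\D\al\|_2^2+(q-1)g(\al)\ge g(\al).
\]
The same identity holds for $(\D',\al')$. Together with $f_\x(\D)\approx f_\x(\D')$ and \eqref{eq:apart}, this yields $\|\al\|_p\ge1/(4n)$. The claim follows.

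Consequently $\kappa$ and the right side of \eqref{eq:second} are at least $K^{-C}$. By \eqref{eq:stat}, every nonzero entry satisfies $|\alpha_j|\ge\kappa^{1/(1-p)}\ge K^{-C}$.

\emph{Step 3: two cases.} Suppose first that $\|\mb w_j\|_2>\epsilon^{1/4}$ on the whole support of $\al$. By \eqref{eq:force}, every active atom is at negligible distance from the span of $\rh$ and $\rh'$. On four active atoms choose a unit vector $\mb h$ as in \eqref{eq:second} such that $\D\mb h$ is orthogonal to this span. This imposes at most three linear conditions in total, so it is possible. Then $\D\mb h$ is negligible, contradicting \eqref{eq:second}.

Otherwise $\|\mb w_j\|_2\le\epsilon^{1/4}$ for some active $j$, and so $\rh\approx(\alpha_j'/\alpha_j)\rh'$. Let $\ell$ be a line through the origin containing $\rh'$. Then $\rh$ and all the vectors $\mb w_l$ are at negligible distance from $\ell$. By \eqref{eq:euler},
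\[
\sum_l\theta_l=\langle\D\al,\rh\rangle-\langle\D\al',\rh'\rangle\approx q\big(g(\al)-g(\al')\big).
\]
So \eqref{eq:apart} gives an index $l_0$ with $|\theta_{l_0}|\ge K^{-C}$. By \eqref{eq:force}, the atom $\mb d_{l_0}$ is at negligible distance from $\ell$. Next,
\[
\x(\rh-\rh')^\top-\rh\rh^\top+\rh'\rh'^\top=\sum_l\mb d_l\mb w_l^\top\approx\sum_l\theta_l\mb d_l\mb d_l^\top .
\]
Taking antisymmetric parts gives $\x(\rh-\rh')^\top\approx(\rh-\rh')\x^\top$. Apply both sides to $(\rh-\rh')/\|\rh-\rh'\|_2^2$ and use \eqref{eq:apart}. We find that $\x$, too, is at negligible distance from $\ell$.

It follows that $\D\al=\x-\rh\approx t\mb d_{l_0}$, where $t=\langle\D\al,\mb d_{l_0}\rangle$ and $|t|\le\|\al\|_1$. The code $t\mb e_{l_0}$ thus has the same error as $\al$, up to a negligible amount. Let $\pi\le\frac12$ be the least nonzero value of $|\alpha_j|/\|\al\|_1$. Then
\[
\frac{\|\al\|_p}{\|\al\|_1}\ge\sum_j\Big(\frac{|\alpha_j|}{\|\al\|_1}\Big)^p\ge1+(2^{1-p}-1)\pi\ge1+K^{-C}.
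\]
So $g(\al)-g(t\mb e_{l_0})\ge K^{-C}$, contradicting the optimality of $\al$.
\end{proof}

\subsection{Main Results}
For $p\ne2$ define
\[
\beta\coloneqq\begin{cases}
m^2d\log(2d/m)&\text{if }p\le1,\\
m^2\min\{d,m^{p'-1}\}&\text{if }p'\in\{4,6,8,\dots\},\\
m^2d&\text{otherwise.}
\end{cases}
\]

\begin{theorem}[All dictionaries]\label{thm:uniform}
Let $p,q>0$, $n\ge1$ and $d\ge m\ge C$.
\begin{enumerate}
\item[(i)] We have $\eta_n(\Ff)\le C\sqrt{md\log(d)/n}$. If $p,q\ge1$, the same bound holds for $\eta_n(\Ef)$. If $p=2$ and $q$ is rational, both $\eta_n(\Ef)$ and $\eta_n(\Tf)$ are at most $C\sqrt{m^2\log(m)/n}$.
\item[(ii)] Let $p\ne2$. Fix any $\lambda\ge C$ if $p\ge1$, or any $\lambda\ge Cm^{1/p}$ if $p<1$. Then
\[
\eta_n(\Tf_\lambda)\ge c\min\big\{1,\sqrt{\beta/n}\big\}.
\]
If $\min\{p,q\}<1$, the same lower bound holds for $\eta_n(\Ef_\lambda)$.
\item[(iii)] Let $p\ne2$ and $q$ be rational. If $p\le1$ or $p'$ is an even integer, then $\eta_n(\Ef)$ and $\eta_n(\Tf)$ are at most $C\sqrt{\beta/n}$. Otherwise they are at most $C\sqrt{(d/m)\,\beta/n}$.
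\end{enumerate}
\end{theorem}

\begin{theorem}[Learned dictionaries]\label{thm:learned}
Let $p<1$ and $q$ be rational, let $\lambda\ge1$, and put $\epsilon=(2nd\lambda)^{-C_0}$ with $C_0$ as in Proposition~\ref{prop:opt}. For every distribution $\PP$ in the unit ball and every $t\ge0$, with probability at least $1-\exp(-t)$, all $\epsilon$-local minimizers $\hat\D$ of $F_\X$ satisfy
\[
\big|E_\X(\hat\D)-\EE_{\x\sim\PP}\,e_\x(\hat\D)\big|\le C\sqrt{\frac{md\log(2nd\lambda)+t}{n}} .
\]
\end{theorem}

For rational exponents, the lower bounds are thus sharp up to constants when $p\le1$, when $p'$ is even, and whenever $d=O(m)$. For $p<1$ and polynomially large $\lambda$, the two theorems separate the generalization of the learned dictionary from uniform convergence by a factor $m$ in the sample size, up to logarithms.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Parts (i) and (iii) follow from \eqref{eq:dudley} and Propositions~\ref{prop:cover} and~\ref{prop:pdim}. For (ii) take $k=\lfloor cm\rfloor$ with $c$ small. If $p>1$, apply Proposition~\ref{prop:smooth} with $M=\lfloor cd\rfloor$, reduced to $\binom{k+p'-2}{p'-1}$ if $p'$ is even and this number is smaller. If $p=1$, apply Proposition~\ref{prop:one} with $M=d-2$. If $p<1$, apply Proposition~\ref{prop:concave} with $M=\lfloor d/2\rfloor$ and $h=\max\{1,\lfloor\frac12\log_2(d/m)\rfloor\}$, so that $4^h\le4d/m$. In each case we obtain a shattered family of size at least $c\beta$ with at most $m-2$ rows and $d$ atoms. It has gap $c$ if $\min\{p,q\}<1$. Lemma~\ref{lem:prob} completes the proof.
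\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learned}]
Take an $\epsilon$-net of $\Df$ with at most $(3/\epsilon)^{md}$ elements. For a net point $\D_0$ and a signal $\x$, consider all optimal codes of $\x$ for all dictionaries in $\Df$ within $\epsilon$ of $\D_0$. We partition the unit ball into three sets that depend only on $\D_0$. The set $\mathfrak A$ consists of the signals for which the errors of these codes vary by at most $2/n$. The set $\mathfrak B$ consists of the other signals for which all these codes have at most three nonzero entries. The set $\mathfrak Z$ is the rest.

Let $\D_0$ be within $\epsilon$ of $\hat\D$. If a training signal is not in $\mathfrak A$, each of its codes differs in error from another one by at least $1/n$. By Proposition~\ref{prop:opt} the signal lies in $\mathfrak B$. So $\mathfrak Z$ contains no training signal. The function
\[
u(\x)=\mb 1_{\mathfrak A}(\x)\,e_\x(\D_0)+\mb 1_{\mathfrak B}(\x)\,e^{(3)}_\x(\hat\D)
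\]
satisfies $|e_\x(\hat\D)-u(\x)|\le2/n+\mb 1_{\mathfrak Z}(\x)$ for all $\x$.

As $\D_0$ ranges over the net and $\hat\D$ over $\Df$, the functions $u$ and $\mb 1_{\mathfrak Z}$ belong to a union of at most $2(3/\epsilon)^{md}$ fixed classes. Each has pseudo-dimension $O(md\log d)$ by Proposition~\ref{prop:pdim}. Hence \eqref{eq:dudley} applies to the union with $V=Cmd\log(2nd\lambda)$. With probability at least $1-\exp(-t)$, its uniform deviation is at most $\xi=C\sqrt{(V+t)/n}$. On this event $\PP(\mathfrak Z)\le\xi$, because the empirical mass of $\mathfrak Z$ is zero. The deviation of $e_\x(\hat\D)$ is then at most $2\xi+4/n$.
\end{proof}

We close with two examples.

\begin{example}
Let $g(\al)=\|\al/\lambda\|_{1/2}$, $d=2m$, $\lambda=Cm^2$ and $n=\lceil m^{5/2}\rceil$, and let $m\to\infty$. For every distribution, the training cost approaches the expected cost uniformly over $\Df$, and the training error of the learned dictionary approaches its expected error. Yet for suitable distributions, the largest difference between training and expected error over $\Df$ stays bounded away from zero in expectation.
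\end{example}

\begin{example}\label{ex:two}
Theorem~\ref{thm:learned} does not extend to $p=1$, $q<1$. In Proposition~\ref{prop:one} let $\lambda\downarrow\lambda_0$ and let the perturbation tend to zero, so that all signals have norm $\frac12+o(1)$. Since $\|\D\al\|_2\le\|\al\|_1$, every dictionary satisfies
\[
\min_a\ \tfrac12(\|\x\|_2-a)^2+|a/\lambda|^q\ \le\ f_\x(\D)\ \le\ \tfrac12\|\x\|_2^2 ,
\]
and both sides tend to $\frac18$. For any prescribed $\epsilon>0$ we can thus make every dictionary an $\epsilon$-local minimizer, while the lower bound of Theorem~\ref{thm:uniform}(ii) persists.
\end{example}

\section{Conclusion}
The number of parameters controls the mean penalized cost for all powers of $\ell_p$ norms and quasi-norms. It controls the reconstruction error uniformly only for convex or Euclidean penalties, and the distribution of the cost only for Euclidean ones. For $p<1$, the accuracy of a learned dictionary nevertheless generalizes at the parametric rate, because optimality excludes the near ties behind the lower bound.

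The lower bounds are worst case statements and use finely tuned, highly coherent dictionaries. Three questions remain open. When $p>1$, $p'$ is not an even integer and $d\gg m$, our sample size bounds differ by the factor $d/m$. The upper bounds based on cell counting are proved only for rational exponents. Finally, we do not know whether exact empirical minimizers attain the parametric rate when $q<1\le p$ and $p\ne2$.

\begin{thebibliography}{99}
\bibitem{source} M.~Seibert, M.~Kleinsteuber, R.~Gribonval, R.~Jenatton, and F.~Bach, ``On the sample complexity of sparse dictionary learning,'' arXiv:1403.5112, 2014.
\bibitem{gjbks} R.~Gribonval, R.~Jenatton, F.~Bach, M.~Kleinsteuber, and M.~Seibert, ``Sample complexity of dictionary learning and other matrix factorizations,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{mp} A.~Maurer and M.~Pontil, ``$K$-dimensional coding schemes in Hilbert spaces,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
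\bibitem{vmb} D.~Vainsencher, S.~Mannor, and A.~M. Bruckstein, ``The sample complexity of dictionary learning,'' \emph{J. Mach. Learn. Res.}, vol.~12, 2011.
\bibitem{mg} N.~Mehta and A.~Gray, ``Sparsity-based generalization bounds for predictive sparse coding,'' in \emph{Proc. ICML}, 2013.
\bibitem{poly} ``The VC-dimension of vertex-bounded polytopes,'' arXiv:2612.18511, 2026.
\bibitem{kup} A.~Kupavskii, ``The VC-dimension of $k$-vertex $d$-polytopes,'' arXiv:2004.04841, 2020.
\bibitem{ks} P.~Koiran and E.~D. Sontag, ``Neural networks with quadratic VC dimension,'' \emph{J. Comput. Syst. Sci.}, vol.~54, 1997.
\bibitem{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian, ``Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.
\bibitem{lnn} T.~Q. Le, A.~T. Nguyen, and V.~A. Nguyen, ``Provably data-driven multiple hyper-parameter tuning with structured loss function,'' arXiv:2602.02406, 2026.
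\bibitem{xs} X.~Xie and H.~S. Seung, ``Equivalence of backpropagation and contrastive Hebbian learning in a layered network,'' \emph{Neural Comput.}, vol.~15, 2003.
\bibitem{gjy} D.~Ge, X.~Jiang, and Y.~Ye, ``A note on the complexity of $L_p$ minimization,'' \emph{Math. Program.}, vol.~129, 2011.
\bibitem{cxy} X.~Chen, F.~Xu, and Y.~Ye, ``Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization,'' \emph{SIAM J. Sci. Comput.}, vol.~32, 2010.
\bibitem{gl} S.~Graf and H.~Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Springer, 2000.
\bibitem{vw} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\bibitem{pr} R.~Pollack and M.-F. Roy, ``On the number of cells defined by a set of polynomials,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol.~316, 1993.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
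\end{thebibliography}

\end{document}
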